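# "Plus/minus the learning rate" in Reverse: Sharp Coverage for SGD under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Chee, Kim and Toulis (2023) proved that the stochastic gradient descent (SGD) interval $\theta_{N,j}\pm z_{\alpha/2}\sqrt{\gamma_1/N}$ is asymptotically conservative for i.i.d. data, provided that the learning rate $\gamma_1$ is at least the inverse of the smallest Fisher eigenvalue. We remove the i.i.d. assumption and determine the exact price of doing so. The data may come from any regular likelihood model and may be collected by an unknown adaptive policy that never stabilizes. If the single pass runs from the newest observation to the oldest, the asymptotic error probability is at most $(4-2\sqrt2)\alpha<1.172\,\alpha$. The same constant holds in every dimension for joint balls, simultaneous intervals and all other convex regions containing the estimate, and it cannot be lowered. In particular, $\theta_{N,j}\pm2.03\sqrt{\gamma_1/N}$ is a valid 95% interval. The estimator need not be asymptotically normal. In place of a central limit theorem, we prove a sharp Gaussian comparison for vector martingales using Ehrhard's inequality.

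## 1 Introduction

Many large datasets are produced by systems that react to what they have already seen. A recommender changes its offers after observing clicks, and an adaptive trial changes its allocation after observing outcomes. The analyst who later fits a model to these records often does not know the rule that generated them. If the model is large, storing and inverting a covariance matrix may also be impractical.

Formally, let $(X_i,Y_i)_{i\le N}$ be adapted to a filtration $(\mathcal F_i)$. The covariate $X_i$ may depend on $\mathcal F_{i-1}$ in any way. Given $\mathcal F_{i-1}$ and $X_i$, the response has density $f(\cdot\mid X_i,\theta_\star)$, where $\theta_\star\in\mathbb R^p$. The loss and the conditional Fisher information are

$$\ell_i(\theta)=-\log f(Y_i\mid X_i,\theta),\qquad F_i=\mathrm E[\nabla\ell_i(\theta_\star)\nabla\ell_i(\theta_\star)^\top\mid\mathcal F_{i-1}].$$

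For i.i.d. data, $F_i$ is a constant matrix $F_\star$. Let $\theta_N$ be the last iterate of one-pass SGD with steps $\gamma_1/k$. The main result of Chee, Kim and Toulis (2023, Theorem 3.1), hereafter CKT, is that $\gamma_1\ge1/\lambda_{\min}(F_\star)$ implies

$$\liminf_{N\to\infty}P\Big(|\theta_{N,j}-\theta_{\star,j}|\le z_{\alpha/2}\sqrt{\gamma_1/N}\Big)\ge1-\alpha. \tag{1}$$

Here, as in their proof, each observation is used once. The argument bounds the covariance of a Gaussian limit. Under adaptive sampling the information can remain random forever, and there may be no Gaussian limit to bound.

### 1.1 Contributions

We keep the update, the learning rate and the form of the interval, and read the data backwards. For i.i.d. data and a fixed starting point, this does not change the law of the estimator. Suppose that $F_i\succeq\lambda I$, or that this holds on average in a sense defined below, and let $\gamma_1\ge1/\lambda$. Under regularity conditions, we prove that every convex set $K\ni0$ satisfies

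$$\limsup_{N\to\infty}P\Big(\sqrt{N/\gamma_1}\,(\theta_N-\theta_\star)\notin K\Big)\le(4-2\sqrt2)\,P(Z\notin K),\qquad Z\sim N_p(0,I). \tag{2}$$

This extends (1) in three ways.

1. **Dependence.** Theorem 3.1 requires no independence, stationarity, mixing, convergence of the design or knowledge of the policy. When the $F_i$ are nonrandom, it gives (1) with no loss.
2. **Shape.** One inequality covers all convex regions. Its constant does not depend on the dimension or on the condition number.
3. **Sharpness.** The full bound in Theorem 3.1 is attained for every half-space, condition number and admissible learning rate. For two-sided 95% intervals it is attained to within $10^{-8}$ (Theorem 3.3).

Section 2 gives motivation and earlier work. Section 3 states the results, and Section 4 describes their use. The martingale inequality is proved in Appendix A and the remaining statements in Appendices B and C.

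**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semidefinite order, and $K^\circ$ for the interior of $K$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. All sets are Borel.

## 2 Setup and Related Work

### 2.1 Forward vs. reverse: A motivating example

In chronological order, (1) can fail completely, and no universal constant repairs it.

**Proposition 2.1.** *Let $Y_i=X_i\theta_\star+\varepsilon_i$ with $p=1$, $\theta_\star=0$ and independent standard normal errors. Run SGD in chronological order from $\theta_0=0$ with steps $1/k$. For all $z,\delta>0$, there are $\Lambda<\infty$ and adaptive designs with $1\le F_i\le\Lambda$ such that*

$$\limsup_{N\to\infty}P\big(|\theta_N-\theta_\star|\le z/\sqrt N\big)\le\delta.$$

The design samples with high information until the iterate happens to be far from the truth. It then switches to low information, which preserves the error. This is possible because the weight that SGD gives an observation depends on the observations processed after it. In reverse order those observations belong to the past, so the linearized error is a martingale. The policy still controls the variance of that martingale, and our task is to measure how much this can distort coverage.

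### 2.2 Background theoretical results

For i.i.d. data, Fabian's (1968) theorem shows that $\sqrt{N/\gamma_1}(\theta_N-\theta_\star)$ is asymptotically normal. An eigenvalue $x$ of $F_\star$ contributes the variance $x/(2x-1/\gamma_1)$. If $\gamma_1x\ge1$, this lies in $(1/2,1]$. The upper endpoint gives (1). Under adaptive sampling the lower endpoint matters as well, because it limits how far a policy can reduce the noise after an error has occurred.

Given $0<\sigma_-\le\sigma_+$, put $r=\sigma_-/\sigma_+$ and define

$$\psi(y)=\begin{cases}\dfrac{2}{1+r}\,\Phi(y),&y\le0,\\[2mm] 1-\dfrac{2r}{1+r}\,\Phi(-y/r),&y>0,\end{cases}\qquad\Psi=\psi\circ\Phi^{-1}, \tag{3}$$

with $\Psi(0)=0$ and $\Psi(1)=1$. The quantity $\psi(-z/\sigma_+)$ is the known one-sided tail of the scalar $G$-normal distribution. That distribution describes sums whose standard deviations are chosen adaptively from $[\sigma_-,\sigma_+]$; see Peng and Zhou (2020). Since $\psi'\le\frac2{1+r}\phi$, we have $\Psi(q)\le\frac{2}{1+r}q$, with equality for $q\le1/2$.

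We also use the inequality of Ehrhard (1983). For convex $A,B\subset\mathbb R^p$ with Gaussian measure in $(0,1)$, and for $t\in[0,1]$,

$$\Phi^{-1}\big(P(Z\in tA+(1-t)B)\big)\ge t\,\Phi^{-1}\big(P(Z\in A)\big)+(1-t)\,\Phi^{-1}\big(P(Z\in B)\big). \tag{4}$$

### 2.3 Related work

**Gaussian approximation for SGD.** Recent results give finite-sample rates (Haque et al., 2026), allow growing dimension (Agrawalla et al., 2025), or treat Markovian noise (Cai et al., 2026). They concern settings with a Gaussian limit, which by Theorem 3.3 need not exist here.

**Adaptive linear regression.** Least squares is asymptotically normal under the stability condition of Lai and Wei (1982). The closest predecessor of our work is Deshpande et al. (2018). They observed that their decorrelated estimator is constant-step implicit SGD, started at least squares and run in reverse. The use of reversal to obtain a martingale, and the telescoping bound on its variance, are their ideas. Their tuning makes the width exceed $N^{-1/2}$ by a slowly diverging factor. Their central limit theorem also requires a stability condition, which they verify for commuting designs.

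Khamaru et al. (2021) and Ying et al. (2023) obtain normal limits under weaker excitation than ours, with logarithmic losses in width. These methods are for linear models and use $p\times p$ matrices. Ying et al. list nonlinear models as an open direction. Reverse replay has also been used for estimation in linear systems (Kowshik et al., 2021).

**Adaptive inference beyond linear models.** Weighting methods use the known sampling probabilities (Hadad et al., 2021; Zhang et al., 2021). Other recent work assumes a form of stability of the policy (Guo and Xu, 2026; Shen et al., 2026). We require neither, although we do assume a correctly specified likelihood.

**Techniques.** Peng and Zhou (2020) study one-sided and two-sided scalar tests under adaptively chosen variances. Expanding a solution of a nonlinear heat equation along a martingale is the method of Peng's central limit theorem (Peng, 2019). Applying $\Phi^{-1}$ to the heat flow is familiar from proofs of (4) (Borell, 2003; van Handel, 2018). Our time windows follow Kushner and Clark (1978). To our knowledge, the comparison for all convex sets in Theorem A.1 and the sharp coverage of SGD that follows from it are new.

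## 3 Inference With the Reverse One-Pass SGD Estimator

Let $\gamma_k=\gamma_1k^{-a}$ with $a\in(1/2,1]$. The schedule of CKT is $a=1$. A subscript $(k)$ denotes the $k$-th most recent observation, so that $\ell_{(k)}=\ell_{N+1-k}$. Define

$$\theta_k=\theta_{k-1}-\gamma_k\nabla\ell_{(k)}(\theta_{k-1}),\quad k=1,\dots,N,\qquad T_N=\frac{\theta_N-\theta_\star}{\sqrt{\gamma_N}}. \tag{5}$$

For convex losses we also allow the implicit update, in which the gradient is evaluated at $\theta_k$.

The dimension, the step sizes and the constants below are fixed. The law of the data, the nonrandom parameter $\theta_\star$ and the starting point may change with $N$. The results are therefore uniform over classes of policies for which the assumptions hold uniformly.

**Assumption 1 (Regular likelihood).** Each $\ell_i$ is differentiable on $\mathbb R^p$ and twice continuously differentiable on a ball of fixed radius around $\theta_\star$. With $s_i=-\nabla\ell_i(\theta_\star)$ and $H_i=\nabla^2\ell_i(\theta_\star)$,

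$$\mathrm E[s_i\mid\mathcal F_{i-1}]=0,\qquad\mathrm E[s_is_i^\top\mid\mathcal F_{i-1}]=\mathrm E[H_i\mid\mathcal F_{i-1}]=F_i.$$

On that ball, $\|\nabla^2\ell_i(\theta)\|\le B_i$ and $\|\nabla^2\ell_i(\theta)-H_i\|\le B_i\|\theta-\theta_\star\|$ for some $\mathcal F_i$-measurable $B_i$. The moments $\mathrm E\|s_i\|^3$ and $\mathrm EB_i^2$ are bounded uniformly in $i$ and $N$.

Put $b_i=\mathrm E[B_i\mid\mathcal F_{i-1}]$. A *window* is a set $W\subset\{1,\dots,N\}$ of consecutive integers with $t(W):=\sum_{k\in W}\gamma_k\le1$.

**Assumption 2 (Information).** There are constants $0<\lambda\le\Lambda<\infty$ and $L<\infty$ with the following property. Let $\omega_{N,m}$ be the least $\omega\ge0$ such that every window in $\{m+1,\dots,N\}$ satisfies

$$(\lambda t(W)-\omega)I\preceq\sum_{k\in W}\gamma_kF_{(k)}\preceq(\Lambda t(W)+\omega)I,\qquad\sum_{k\in W}\gamma_kb_{(k)}\le Lt(W)+\omega.$$

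Then $\omega_{N,m}\xrightarrow{\rm p}0$ whenever $m=m_N\to\infty$.

The main case is $\lambda I\preceq F_i\preceq\Lambda I$ and $b_i\le L$, which gives $\omega_{N,m}=0$. It includes logistic and Poisson regression with bounded covariates and bounded $\theta_\star$, under any policy that keeps $\mathrm E[X_iX_i^\top\mid\mathcal F_{i-1}]$ uniformly positive definite.

The window form also permits singular $F_i$, as in autoregressions. For $a=1$, it holds whenever $(F_i,b_i)$ is a fixed stationary ergodic sequence with $\mathrm EF_i\succ0$. This follows from the ergodic theorem and summation by parts.

**Assumption 3 (Consistency).** We have $\theta_n-\theta_\star\xrightarrow{\rm p}0$ whenever $n=n_N\to\infty$ with $n\le N$.

CKT also assume consistency, in their Theorem A.2. Proposition 4.1 below proves it for convex losses. Their smoothness conditions are stated for the mean gradient, whereas Assumption 1 concerns the individual losses.

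Set $c=1/\gamma_1$ if $a=1$ and $c=0$ if $a<1$. Let $\rho=c/\lambda$ and $\kappa=\Lambda/\lambda$. We assume $\rho<2$ throughout, and define $r$, $\psi$ and $\Psi$ as in (3), with

$$\sigma_+^2=\frac1{2-\rho},\qquad\sigma_-^2=\frac1{2-\rho/\kappa}.$$

**Theorem 3.1.** *Under Assumptions 1–3, every convex set $K\subset\mathbb R^p$ satisfies*

$$\limsup_{N\to\infty}P(T_N\notin K)\le\Psi\big(P(\sigma_+Z\notin K)\big)\le\frac{2\sigma_+}{\sigma_++\sigma_-}\,P(\sigma_+Z\notin K). \tag{6}$$

*If the $F_i$ are nonrandom and $K=-K$, the bound improves to $P(\sigma_+Z\notin K)$.*

When $\rho\le1$, we have $\sigma_+\le1$ and $r\ge1/\sqrt2$. Also, $P(\sigma_+Z\notin K)\le P(Z\notin K)$ for convex $K\ni0$. This gives (2) and the following consequence.

**Corollary 3.2.** *Suppose that Assumptions 1–3 hold, $a=1$ and $\gamma_1\ge1/\lambda$. Put $\alpha'=(2+\sqrt2)\alpha/4$. Each of the following events has asymptotic probability at least $1-\alpha$:*

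- *(Marginal) $|\theta_{N,j}-\theta_{\star,j}|\le z_{\alpha'/2}\sqrt{\gamma_1/N}$, for any given $j$.*
- *(Simultaneous) $\max_j|\theta_{N,j}-\theta_{\star,j}|\le z\sqrt{\gamma_1/N}$, where $z>0$ solves $(2\Phi(z)-1)^p=1-\alpha'$.*
- *(Joint) $(N/\gamma_1)\|\theta_N-\theta_\star\|^2$ is at most the $(1-\alpha')$-quantile of $\chi^2_p$.*

**Remark 1 (Independent data).** For i.i.d. data, the last sentence of Theorem 3.1 allows $\alpha'=\alpha$. This recovers Theorems 3.1 and 3.2 of CKT, the latter with the factor $N$ that its printed statement omits.

**Remark 2 (Unknown $\lambda$).** If $a<1$, then $\sigma_\pm^2=1/2$ and $\Psi(q)=q$. Applying (6) to half-spaces and their complements gives $T_N\xrightarrow{\rm d}N_p(0,I/2)$. The wider interval $\theta_{N,j}\pm z_{\alpha/2}\sqrt{\gamma_N/2}$ is then asymptotically exact for every $\gamma_1>0$.

### 3.1 Quantifying undercoverage and overcoverage

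Apply (6) to the slab $\{|x_j|\le z\}$ and to the two half-spaces outside it. For $z>0$, every limit point of $P(|T_{N,j}|>z)$ then lies in

$$\left[\frac{2r}{1+r}\cdot2\Phi\big(-z\sqrt{2-\rho/\kappa}\big),\ \ \frac{2}{1+r}\cdot2\Phi\big(-z\sqrt{2-\rho}\big)\right]. \tag{7}$$

Without the two leading factors, these are the i.i.d. bounds behind Theorem 3.3 of CKT. The next result shows that adaptivity does incur the loss in (6).

**Theorem 3.3.** *Fix $p$, $\lambda\le\Lambda$, step sizes with $\rho<2$, and a unit vector $e$. Consider $Y_i\sim N_p(X_i\theta_\star,I)$ with $\theta_\star=\theta_0=0$, where $X_i\in\{\sqrt\lambda,\sqrt\Lambda\}$ is a function of the past. All such designs satisfy Assumptions 1–3.*

*(a) For every $z\in\mathbb R$, there are designs for which $P(e^\top T_N>z)\to\psi(-z/\sigma_+)$. Thus the first inequality in (6) is attained for every half-space.*

*(b) For every $z>0$, there are designs for which*

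$$\liminf_{N\to\infty}P(|e^\top T_N|>z)\ge\frac4{1+r}\Phi(-z/\sigma_+)-4\Phi(-3z/\sigma_+).$$

Taking $\rho=1$ and $\kappa\to\infty$ shows that the constant in (2) is optimal. Letting $z\to\infty$ in part (b) shows that it remains optimal among symmetric intervals.

## 4 Concrete Method and Implementation

**Algorithm 1** (Inference with reverse one-pass SGD).

1. Take as input the data in order of collection, a lower bound $\lambda$, a starting point $\theta_0$ and a level $\alpha$.
2. Set $\gamma_1=1/\lambda$ and run (5) with steps $\gamma_1/k$.
3. Report $\theta_{N,j}\pm z_{\alpha'/2}\sqrt{\gamma_1/N}$, where $\alpha'=(2+\sqrt2)\alpha/4$.

The explicit version needs $N$ gradient evaluations and $O(p)$ working memory. The constants $\Lambda$ and $L$ need not be known.

### 4.1 Selecting $\gamma_1$

At level 95%, Algorithm 1 uses a critical value just below $2.03$. One may instead keep $1.96$ and raise the learning rate. Table 1 evaluates the upper endpoint of (7) as $\kappa\to\infty$. By Theorem 3.3(b), that expression is within $10^{-8}$ of the true worst case.

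| $\gamma_1\lambda$ | 1 | 1.06 | 1.07 | 1.5 |
|---|---|---|---|---|
| i.i.d. data | 5.00 | 4.39 | 4.31 | 2.36 |
| Adaptive data, reverse pass | 5.86 | 5.09 | 4.98 | 2.60 |

Table 1: Worst-case asymptotic error probability (%) of the interval in (1) at $\alpha=0.05$.

The unchanged 95% interval is therefore valid for all admissible policies when $\gamma_1\ge1.07/\lambda$, and fails for some when $\gamma_1=1.06/\lambda$.

Little width can be saved by any other fixed-width method. For i.i.d. $Y_i\sim N(\sqrt\lambda\,\theta_\star,1)$, an interval of half-width $z/\sqrt{\lambda N}$ has worst-case coverage at most $2\Phi(z)-1$. This classical fact follows by averaging over increasingly diffuse normal priors. Algorithm 1 is thus within 3.6% of the shortest possible fixed width at level 95%.

### 4.2 Initialization

For convex losses, no preliminary estimate is needed.

**Proposition 4.1.** *Suppose that Assumptions 1 and 2 hold, the losses are convex, and $\theta_0-\theta_\star=O_p(1)$. Then the implicit update satisfies Assumption 3. So does the explicit update if each $\nabla\ell_i$ is $B_i$-Lipschitz on $\mathbb R^p$.*

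## 5 Concluding Remarks

The learning rate remains a valid measure of uncertainty under adaptive sampling, provided that the data are read in reverse. Adaptivity multiplies the nominal error probability by at most $4-2\sqrt2$, and half-spaces are extremal among convex regions.

Like the theorem they extend, our results are asymptotic, keep $p$ fixed and assume a correct model. The root-$N$ intervals require a lower bound on the information. The reverse pass also requires a stored record of the data. A finite-sample version of (6), and a data-driven choice of $\lambda$ under adaptive sampling, are not addressed here.

# Appendix

## A A general comparison result for vector martingales

In the following theorem, $V_j$ acts as a budget for the variance still to come. The budget may be spent at random speeds and in random directions. Each unit spent produces between $\sigma_-^2$ and $\sigma_+^2$ units of variance.

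**Theorem A.1.** *Fix $p$ and $0<\sigma_-\le\sigma_+$. For each $N$, let the vectors $\xi_j$ and the symmetric matrices $V_j,\Gamma_j$, for $j\le J=J_N$, be adapted to a filtration $(\mathcal H_j)$. Suppose that $\mathrm E[\xi_j\mid\mathcal H_{j-1}]=0$ and $I=V_0\succeq V_1\succeq\dots\succeq V_J\succeq0$. Put $D_j=V_{j-1}-V_j$ and $M_j=\sum_{l\le j}\xi_l$. Assume that*

*(i) $\sigma_-^2D_j\preceq\Gamma_j\preceq\sigma_+^2D_j$;*

*(ii) $\|V_J\|+\max_j\|D_j\|$ is bounded by a nonrandom sequence tending to zero;*

*(iii) $\sum_j\mathrm E\|\xi_j\|^3\to0$ and $\sum_j\mathrm E\big\|\mathrm E[\xi_j\xi_j^\top-\Gamma_j\mid\mathcal H_{j-1}]\big\|\to0$.*

*Then $M_J$ is tight, and every weak limit point $M$ has the following properties.*

*(a) For every convex $K$, $P(M\notin K^\circ)\le\Psi(P(\sigma_+Z\notin K))$.*

*(b) Suppose that $p=1$, that $\Gamma_j=\sigma_+^2D_j$ when $M_{j-1}\le z$, and that $\Gamma_j=\sigma_-^2D_j$ otherwise. Then $P(M=z)=0$ and $P(M>z)=\psi(-z/\sigma_+)$.*

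*Proof.* By rescaling, take $\sigma_+=1$ and $\sigma_-=r$. Conditions (i) and (iii) give

$$\mathrm E\|M_J\|^2=\sum_j\mathrm E\|\xi_j\|^2\le p+o(1),\qquad\sum_j\|D_j\|\le\sum_j\operatorname{tr}D_j\le p. \tag{8}$$

In particular, $M_J$ is tight.

*Step 1: a supersolution.* Let $K\ne\mathbb R^p$ be closed and convex with nonempty interior. For $V\succ0$ and $x\in\mathbb R^p$, define

$$q(V,x)=P(x+V^{1/2}Z\notin K),\qquad g=\Phi^{-1}(q),\qquad u=\psi(g).$$

The function $q$ is smooth with values in $(0,1)$, so $g$ is smooth. Applying (4) to the sets $V^{-1/2}(K-x)$ and $V^{-1/2}(K-x')$ shows that $-g=\Phi^{-1}(1-q)$ is concave in $x$. Hence $\nabla^2g\succeq0$, where $\nabla$ acts on $x$.

Let $\partial_D$ denote differentiation in $V$ along a symmetric matrix $D$. The Gaussian density satisfies the heat equation, so $2\partial_Dq=\operatorname{tr}(D\nabla^2q)$. Substituting $q=\Phi(g)$ gives

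$$2\partial_Dg=\operatorname{tr}(D\nabla^2g)-g\,\nabla g^\top D\nabla g.$$

By (3), $\psi$ is twice continuously differentiable, $\psi'>0$, and $\psi''(y)=-y\psi'(y)/w(y)$. Here $w(y)=1$ for $y\le0$ and $w(y)=r^2$ for $y>0$. Therefore

$$\operatorname{tr}(\Gamma\nabla^2u)-2\partial_Du=\psi'(g)\left[\operatorname{tr}\big((\Gamma-D)\nabla^2g\big)+g\,\nabla g^\top\Big(D-\frac{\Gamma}{w(g)}\Big)\nabla g\right]. \tag{9}$$

Suppose that $r^2D\preceq\Gamma\preceq D$. The first term in brackets is nonpositive because $\nabla^2g\succeq0$. The matrix $D-\Gamma/w(g)$ is positive semidefinite when $g\le0$ and negative semidefinite when $g>0$. The second term is thus nonpositive too, and so is (9).

*Step 2: expansion along the martingale.* Fix $\epsilon,R>0$. Consider $\|x\|\le R$ and $\epsilon I\preceq V-D\preceq V\preceq(1+\epsilon)I$. For each $\delta>0$ there is $C_\delta$ such that, for all $\xi$,

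$$\Big|u(V-D,x+\xi)-u-\nabla u^\top\xi-\tfrac12\xi^\top\nabla^2u\,\xi+\partial_Du\Big|\le\delta(\|\xi\|^2+\|D\|)+C_\delta(\|\xi\|^3+\|D\|^2). \tag{10}$$

Functions without arguments are evaluated at $(V,x)$. When $\|\xi\|$ and $\|D\|$ are both small, (10) follows from Taylor's theorem and uniform continuity of the derivatives on compact sets. Otherwise it follows because $0\le u\le1$ bounds the left side by $C(1+\|\xi\|^2)$.

Let $\nu$ be the first $j$ with $\|M_j\|>R$, or $J$ if there is none. Apply (10) with $(V,x,D,\xi)=(V_{j-1}+\epsilon I,M_{j-1},D_j,\xi_j)$, sum over $j\le\nu$, and take expectations. The event $\{j\le\nu\}$ and the derivatives at $(V,x)$ are $\mathcal H_{j-1}$-measurable, and the derivatives are bounded on that event.

The linear terms have mean zero. By (iii), replacing $\xi_j\xi_j^\top$ by $\Gamma_j$ costs $o(1)$. By (8), (ii) and (iii), the remainders contribute at most $2p\delta+o(1)$. As $\delta$ is arbitrary,

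$$\mathrm Eu(V_\nu+\epsilon I,M_\nu)=u((1+\epsilon)I,0)+\tfrac12\mathrm E\sum_{j\le\nu}\big[\operatorname{tr}(\Gamma_j\nabla^2u)-2\partial_{D_j}u\big]+o(1). \tag{11}$$

Each summand is nonpositive by Step 1. Doob's inequality gives $P(\nu<J)\le(p+o(1))/R^2$. Pass to a subsequence on which $M_J\xrightarrow{\rm d}M$, use $V_J\to0$, and let $R\to\infty$. This yields

$$\mathrm Eu(\epsilon I,M)\le u((1+\epsilon)I,0). \tag{12}$$

*Step 3: part (a).* As $\epsilon\downarrow0$, we have $u(\epsilon I,x)\to1$ for $x\notin K$. Fatou's lemma and (12) give $P(M\notin K)\le\Psi(P(Z\notin K))$.

For a general convex $K$ with nonempty interior, apply this to compact convex bodies increasing to $K^\circ$. Since $\Psi$ is continuous and $\partial K$ has Gaussian measure zero, (a) follows. If $K^\circ$ is empty, the asserted bound equals one.

*Step 4: part (b).* For $K=(-\infty,z]$ we have $g=(x-z)/\sqrt V$. Thus $\nabla^2g=0$, and the hypothesis says that $\Gamma_j=w(g)D_j$. Every summand in (11) vanishes, so (12) is an equality. Letting $\epsilon\downarrow0$ gives

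$$P(M>z)+\psi(0)P(M=z)=\psi(-z).$$

Part (a) gives $P(M\ge z)\le\psi(-z)$. Since $\psi(0)<1$, it follows that $P(M=z)=0$. ∎

## B Results for Sections 3 and 4

In a reverse pass, $\theta_{k-1}$ depends on observations collected after $\ell_{(k)}$. The usual argument that treats the gradient noise at $\theta_{k-1}$ as a martingale difference is therefore unavailable. We linearize pathwise over short blocks and take expectations only afterwards.

### B.1 Blocks

Write $t_n=\sum_{k\le n}\gamma_k$. Direct calculation gives

$$\log(\gamma_{k-1}/\gamma_k)=(c+o(1))\gamma_k,\qquad\log(1/\gamma_k)=(c+o(1))t_k\qquad(k\to\infty). \tag{13}$$

Fix constants $c'$ and $\mu$ with $c<c'<2\mu<2\lambda$. Below, $C$ denotes constants independent of $N$ and of the block, and $N$ is taken sufficiently large.

Let $n=n_N\to\infty$ with $n\le N$. Choose $m=m_N\to\infty$ with $t_m=o(t_n)$. Let $\zeta_N$ be the maximum of $\gamma_m$, $\omega_{N,m}$, and the norms of

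$$\sum_{k\in W}\gamma_ks_{(k)},\qquad\sum_{k\in W}\gamma_k(H_{(k)}-F_{(k)}),\qquad\sum_{k\in W}\gamma_k(B_{(k)}-b_{(k)})$$

over all windows $W\subset\{m+1,\dots,n\}$. Each sum is an increment of a martingale in chronological time whose second moment is at most $C\sum_{k>m}\gamma_k^2=o(1)$. Doob's inequality and Assumption 2 give $\zeta_N\xrightarrow{\rm p}0$.

Choose a nonrandom $h=h_N\to0$ so slowly that the event $G=\{\zeta_N\le h^2\}$ has probability tending to one. Any larger sequence tending to zero also has this property.

Since $\gamma_m\le h^2$, we can choose nonrandom $n=n_0>n_1>\dots>n_J=m$ such that the blocks $W_j=\{n_j+1,\dots,n_{j-1}\}$ have lengths $h_j=t(W_j)\in[h,3h]$. Blocks are numbered chronologically, so SGD processes block $J$ first and block $1$ last. The observations in block $j$ are measurable with respect to $\mathcal H_j=\mathcal F_{N-n_j}$. Define

$$S_j=\sum_{k\in W_j}\gamma_ks_{(k)},\qquad S_j^*=\max_{l\in W_j}\Big\|\sum_{n_j<k\le l}\gamma_ks_{(k)}\Big\|,\qquad\bar F_j=\sum_{k\in W_j}\gamma_kF_{(k)}.$$

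Let $A_j$ be $\bar F_j$ with its eigenvalues clipped to $[\lambda h_j,\Lambda h_j]$. It is $\mathcal H_j$-measurable, and $\|I-A_j\|\le1-\lambda h_j$ always. On $G$,

$$\|\bar F_j-A_j\|\le h^2,\quad\Big\|\sum_{k\in W_j}\gamma_kH_{(k)}-A_j\Big\|\le2h^2,\quad\sum_{k\in W_j}\gamma_kB_{(k)}\le Ch,\quad S_j^*\le h^2. \tag{14}$$

Let $\mathcal T_j(x)$ be the error after processing block $j$ from the starting point $\theta_\star+x$.

**Lemma B.1.** *On $G$, for all $j$ and all $\|x\|\le\sqrt h$,*

$$\|\mathcal T_j(x)-(I-A_j)x-S_j\|\le C\big(h^{3/2}\|x\|+hS_j^*\big), \tag{15}$$

$$\|\mathcal T_j(x)\|\le(1-\mu h_j)\sqrt h. \tag{16}$$

*Proof.* Let $x_k$ be the successive errors, starting at $x_{n_j}=x$. Both updates satisfy

$$\|x_k-x_{k-1}\|\le\gamma_k\|\nabla\ell_{(k)}(\theta_\star+x_{k-1})\|.$$

For the implicit update, this follows from monotonicity of the gradient.

Suppose inductively that $\|x_k\|\le2\sqrt h$ for $n_j\le k<l$. Step $l$ has size at most $h^2+Ch^{3/2}$, so $\|x_l\|\le3\sqrt h$. Put $k'=k-1$ for the explicit update and $k'=k$ for the implicit one. Then

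$$x_l-x=\sum_{n_j<k\le l}\gamma_ks_{(k)}-\sum_{n_j<k\le l}\gamma_k\tilde H_kx_{k'},\qquad\tilde H_k=\int_0^1\nabla^2\ell_{(k)}(\theta_\star+vx_{k'})\,dv.$$

Here $\|\tilde H_k\|\le B_{(k)}$ and $\|\tilde H_k-H_{(k)}\|\le3\sqrt h\,B_{(k)}$. By (14), $d=\max_{n_j\le k\le l}\|x_k-x\|$ satisfies $d\le S_j^*+Ch(\|x\|+d)$. Hence

$$d\le2S_j^*+Ch\|x\|\le\sqrt h,$$

which completes the induction.

Over the whole block,

$$\sum_k\gamma_k\tilde H_kx_{k'}-A_jx=\sum_k\gamma_k\tilde H_k(x_{k'}-x)+\sum_k\gamma_k(\tilde H_k-H_{(k)})x+\Big(\sum_k\gamma_kH_{(k)}-A_j\Big)x.$$

The three terms have norms at most $Chd$, $Ch^{3/2}\|x\|$ and $2h^2\|x\|$. This proves (15). Together with $S_j^*\le h^2$, it gives $\|\mathcal T_j(x)\|\le(1-\lambda h_j+Ch^{3/2})\sqrt h$. Since $\mu<\lambda$, (16) follows. ∎

### B.2 Proof of Proposition 4.1

An implicit step is a proximal map, so it is nonexpansive. An explicit step has Lipschitz constant at most $(1+\gamma_k^2B_{(k)}^2)^{1/2}$, by monotonicity of the gradient. The product of these constants is $O_p(1)$ because $\mathrm E\sum_k\gamma_k^2B_{(k)}^2\le C$. Either step moves $\theta_\star$ by at most $\gamma_k\|s_{(k)}\|$. Consequently,

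$$\|\theta_m-\theta_\star\|\le O_p(1)\Big(\|\theta_0-\theta_\star\|+\sum_{k\le m}\gamma_k\|s_{(k)}\|\Big)=O_p(t_m).$$

On $G$ we have $\gamma_kB_{(k)}\le2$ for $m<k\le n$. The explicit steps in that range are then nonexpansive as well, by cocoercivity. Thus every $\mathcal T_j$ is nonexpansive.

If $\|x\|>\sqrt h$, compare $x$ with $\sqrt h\,x/\|x\|$ and use (16) to get $\|\mathcal T_j(x)\|\le\|x\|-\mu h_j\sqrt h$. By (16), the ball of radius $\sqrt h$ is invariant. Therefore, on $G$,

$$\|\theta_n-\theta_\star\|\le\max\big\{\sqrt h,\ \|\theta_m-\theta_\star\|-\mu\sqrt h\,(t_n-t_m)\big\}.$$

We may choose $h\ge t_m/t_n$, so that $\sqrt h\,t_n/t_m\to\infty$. The maximum then equals $\sqrt h$ with probability tending to one. ∎

### B.3 Proof of Theorem 3.1

Use the blocks of Section B.1 with $n=N$. By Assumption 3, $h$ can be chosen so that $G'=G\cap\{\|\theta_m-\theta_\star\|\le\sqrt h\}$ has probability tending to one. Put

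$$\tau_j=h_1+\dots+h_j,\qquad\eta_j=\gamma_{n_j},\qquad\beta=2\lambda-c'>0.$$

Note that $\eta_0=\gamma_N$. By (13), uniformly over blocks,

$$\eta_j/\eta_{j-1}=1+ch_j+o(h),\qquad\eta_l\le\eta_je^{c'(\tau_l-\tau_j)}\quad(l\ge j). \tag{17}$$

We repeatedly use $\sum_{l\ge j}he^{-v(\tau_l-\tau_j)}\le C_v$, valid for each fixed $v>0$.

We have $\mathrm E[S_j\mid\mathcal H_{j-1}]=0$. Also, $S_j^*$ is at most twice the largest norm of a chronological partial sum in block $j$. The Burkholder–Davis–Gundy and Minkowski inequalities give

$$\mathrm E(S_j^*)^3\le C\Big(\sum_{k\in W_j}\gamma_k^2\Big)^{3/2}\le C(h\eta_j)^{3/2}. \tag{18}$$

*Step 1: linearization.* Define $U_J=0$ and $U_{j-1}=(I-A_j)U_j+S_j$. Then

$$U_j=\sum_{l>j}(I-A_{j+1})\cdots(I-A_{l-1})S_l.$$

The coefficient of $S_l$ is $\mathcal H_{l-1}$-measurable. This is where the reverse order is used. The summands are orthogonal in $L^2$, so (17) and (18) give

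$$\mathrm E\|U_j\|^2\le C\sum_{l>j}e^{-2\lambda(\tau_{l-1}-\tau_j)}h\eta_l\le C\eta_j.$$

On $G'$, (16) keeps every $\theta_{n_j}$ within $\sqrt h$ of $\theta_\star$. By (15), the differences $d_j=\|\theta_{n_j}-\theta_\star-U_j\|$ satisfy $d_J\le1$ and

$$\begin{aligned}d_{j-1}&\le(1-\lambda h_j)d_j+Ch^{3/2}(d_j+\|U_j\|)+ChS_j^*\\&\le e^{-\mu h_j}d_j+Ch^{3/2}\|U_j\|+ChS_j^*.\end{aligned}$$

Iterating and taking expectations yields

$$\mathrm E[d_0\mathbf 1_{G'}]\le e^{-\mu\tau_J}+Ch^{3/2}\sum_je^{-\mu\tau_{j-1}}\sqrt{\eta_j}\le e^{-\mu\tau_J}+C\sqrt{h\gamma_N}.$$

The last step uses (17) and $c'<2\mu$. Since $\tau_J=(1-o(1))t_N$, (13) gives $e^{-\mu\tau_J}=o(\sqrt{\gamma_N})$. Hence

$$T_N=U_0/\sqrt{\gamma_N}+o_p(1). \tag{19}$$

*Step 2: the variance budget.* Define

$$Q_j=\sqrt{\eta_j/\gamma_N}\,(I-A_1)\cdots(I-A_j),\qquad V_j=Q_jQ_j^\top,\qquad\xi_j=Q_{j-1}S_j/\sqrt{\eta_{j-1}}.$$

Then $V_0=I$, the $\xi_j$ are martingale differences, and $M_J=\sum_j\xi_j=U_0/\sqrt{\gamma_N}$. By (17), $\|Q_j\|^2\le e^{-\beta\tau_j}$. Moreover,

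$$D_j=Q_{j-1}E_jQ_{j-1}^\top,\qquad E_j=I-\frac{\eta_j}{\eta_{j-1}}(I-A_j)^2=2A_j-ch_jI+o(h),$$

where the remainder has a nonrandom bound, uniform in $j$. Since $2A_j-ch_jI\succeq(2\lambda-c)hI$, we have $E_j\succ0$. Thus $V_j$ is decreasing. Condition (ii) of Theorem A.1 holds because $\|D_j\|\le Ch$ and $\|V_J\|\le e^{-\beta\tau_J}$.

Now set

$$\Gamma_j=Q_{j-1}\tilde A_jQ_{j-1}^\top,\qquad\tilde A_j=A_j(2A_j-ch_jI)^{-1}E_j=A_j+o(h). \tag{20}$$

The three factors of $\tilde A_j$ are functions of $A_j$, so they commute. The eigenvalues of $A_j(2A_j-ch_jI)^{-1}$ have the form $x/(2x-c)$ with $x\in[\lambda,\Lambda]$. They lie in $[\sigma_-^2,\sigma_+^2]$, which proves condition (i).

*Step 3: moments.* By (17) and (18),

$$\sum_j\mathrm E\|\xi_j\|^3\le Ch^{3/2}\sum_je^{-3\beta\tau_{j-1}/2}\le C\sqrt h.$$

Orthogonality of the scores gives

$$\mathrm E[\xi_j\xi_j^\top-\Gamma_j\mid\mathcal H_{j-1}]=Q_{j-1}\,\mathrm E\Big[\sum_{k\in W_j}\frac{\gamma_k^2}{\eta_{j-1}}F_{(k)}-\tilde A_j\,\Big|\,\mathcal H_{j-1}\Big]Q_{j-1}^\top. \tag{21}$$

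Within block $j$ we have $\gamma_k/\eta_{j-1}=1+O(h)$. Also, $\mathrm E\|F_i\|^2\le\mathrm EB_i^2\le C$. The sum in (21) therefore differs from $\bar F_j$ by $O(h^2)$ in $L^1$. By (14) and the Cauchy–Schwarz inequality,

$$\mathrm E\|\bar F_j-A_j\|\le h^2+Ch\,P(G^c)^{1/2}=o(h).$$

With (20), the expected norm of (21) is at most $e^{-\beta\tau_{j-1}}o(h)$, uniformly in $j$. Summing over $j$ proves condition (iii).

*Step 4: conclusion.* By (19), $T_N$ and $M_J$ have the same weak limit points. Choose a subsequence that attains the limit superior in (6) and on which $T_N\xrightarrow{\rm d}M$. The portmanteau theorem bounds that limit superior by $P(M\notin K^\circ)$. Theorem A.1(a) now gives (6).

If the $F_i$ are nonrandom, so is $\sum_j\Gamma_j$, and this matrix is at most $\sigma_+^2I$. Pass to a further subsequence on which it converges to some $\Gamma$. By (iii), the total conditional covariance converges to $\Gamma$ and Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $M\sim N_p(0,\Gamma)$.

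Anderson's (1955) inequality states that increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. For $K=-K$, it gives $P(M\notin K^\circ)\le P(\sigma_+Z\notin K)$. ∎

### B.4 Proof of Theorem 3.3

Up to a constant, $\ell_i(\theta)=\frac12\|Y_i-X_i\theta\|^2$. Thus $F_i=X_i^2I$, and we may take $B_i=\Lambda$. Every sequence of designs satisfies Assumptions 1 and 2, and satisfies Assumption 3 by Proposition 4.1.

Fix $m_N$ as in Section B.1. The variables $\zeta_N$ and $\|\theta_m\|$ tend to zero in probability along every sequence of designs, and hence uniformly over designs. One choice of $h_N$ and of the blocks therefore works in Section B.3 for all of them.

Let $X_i^2$ take a common value $x_j\in\{\lambda,\Lambda\}$ throughout block $j$, chosen on the basis of $\mathcal H_{j-1}$. Use $X_i^2=\lambda$ for the last $m$ observations. Then $A_j=\bar F_j=h_jx_jI$, and all the matrices in Step 2 of Section B.3 are multiples of $I$. By (20),

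$$\Gamma_j=\sigma_+^2D_j\ \text{ if }x_j=\lambda,\qquad\Gamma_j=\sigma_-^2D_j\ \text{ if }x_j=\Lambda.$$

Because $\theta_\star=0$, the variable $M_{j-1}$ is a function of the observed past.

(a) Choose $x_j=\lambda$ exactly when $e^\top M_{j-1}\le z$. Theorem A.1(b), applied to $e^\top\xi_j$, and (19) give the claim.

(b) Choose $x_j=\lambda$ exactly when $|e^\top M_{j-1}|\le z$. Write $P_2$ for the law under this design and $P_1$ for the law under the design in (a). When driven by the same noise, the two designs agree until $e^\top M_j<-z$. Hence

$$P_2(e^\top T_N>z)\ge P_1(e^\top T_N>z)-P_1\Big(\min_je^\top M_j<-z,\ e^\top T_N>z\Big). \tag{22}$$

Under $P_1$, each $e^\top\xi_j$ is conditionally centered normal, with variance determined by the earlier values $e^\top M_l$. Since $\bar F_j=A_j$, (21) shows that these variances sum to at most $\sigma_+^2+o(1)$, with a nonrandom remainder. The sequence $(e^\top M_j)$ therefore has the law of a Brownian motion observed at increasing stopping times with this bound.

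By the reflection principle, Brownian motion visits $-z$ and then $z-\delta$ by time $t$ with probability $2\Phi(-(3z-\delta)/\sqrt t)$, for $0<\delta<z$. Using (19) and letting $\delta\downarrow0$, the last probability in (22) has limit superior at most $2\Phi(-3z/\sigma_+)$. The law of $e^\top T_N$ under $P_2$ is symmetric, so doubling (22) proves (b). ∎

## C Proof of Proposition 2.1

The forward recursion is $\theta_n=(1-X_n^2/n)\theta_{n-1}+X_n\varepsilon_n/n$. Fix $y>0$ with $\Phi(-y)\le\delta/2$, and let $\Lambda$ be a positive integer.

Use $X_n=1$ for the first $\lceil N/2\rceil$ observations. Follow them with $\Lambda$ stretches of $\lfloor N/(2\Lambda)\rfloor$ observations each. Use $X_n=\sqrt\Lambda$ on these stretches until one ends with $|\theta_n|\ge2(z+y)/\sqrt N$. Use $X_n=1$ for all remaining observations.

Given the past, the iterate at the end of a stretch with $X_n=\sqrt\Lambda$ is normal. For large $N$, its variance is at least

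$$\Big\lfloor\frac N{2\Lambda}\Big\rfloor\frac{\Lambda}{N^2}\Big(1-\frac{2\Lambda}N\Big)^{N/\Lambda}=\frac{e^{-2}+o(1)}{2N}\ge\frac1{16N}.$$

Whatever its mean, it reaches the threshold with probability at least $\pi_0=\Phi(-8(z+y))$, which does not depend on $\Lambda$.

If the threshold is reached at time $n\ge N/2$, then

$$\theta_N=\frac nN\theta_n+\frac1N\sum_{l>n}\varepsilon_l.$$

Given the data up to time $n$, this is normal with variance at most $1/N$ and with mean at least $(z+y)/\sqrt N$ in absolute value. Therefore

$$P\big(|\theta_N|\le z/\sqrt N\big)\le(1-\pi_0)^\Lambda+\Phi(-y).$$

The right side is at most $\delta$ once $\Lambda$ is large enough. ∎
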